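# Discrepancy Governs Misspecification in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximating the rewards of a contextual bandit to accuracy $\varepsilon$ with $d$ features can cost $\varepsilon\sqrt d$ per round, yet Nyström approximations of kernel bandits do not pay the factor $\sqrt d$. We study which errors are amplified, and by how much. Suppose that the errors lie in $\varepsilon\mathcal E$, for a known class $\mathcal E$ of bounded functions of the action, and are otherwise arbitrary in each round. We obtain regret $\tilde O(\sqrt{dT}+\Gamma_d(\mathcal E)\,\varepsilon T)$ without knowing $\varepsilon$, where $\Gamma_d(\mathcal E)\le\sqrt d$ is the determinant bound of discrepancy theory. For every class defined by polynomially many linear or Euclidean constraints, this amplification is unavoidable, up to logarithmic factors, for algorithms that keep the term $\sqrt{dT}$. Errors in a ball of a reproducing kernel Hilbert space are not amplified, and for them our algorithm takes $\tilde O(CTd^2)$ time with $C$ actions.

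## 1 Introduction

In a contextual bandit, an agent repeatedly observes a context, picks an action, and sees the reward of that action only. Large problems are handled by replacing the reward function with a linear model in $d$ features. If this model is accurate to $\varepsilon$ on every action, the regret per round can still be of order $\varepsilon\sqrt d$, whatever the algorithm (Du et al., 2020; Lattimore et al., 2020). Adding features may therefore improve the approximation and worsen the guarantee.

The EK-UCB algorithm of Zenati et al. (2022) escapes this effect. It runs on $m$ Nyström features, and under a capacity condition with exponent $\alpha$ its regret is $\tilde O(m\sqrt T+Tm^{(\alpha-1)/(2\alpha)})$. The second term is $T$ times the uniform error of $m$ well-chosen features, with no factor $\sqrt m$. Its authors achieve this by keeping the confidence set in the whole reproducing kernel Hilbert space (RKHS), so that the residual stays part of one fixed, well-specified model. They note that random features lack this property. What makes such a residual harmless: that it is fixed, that it is orthogonal to the features, or its shape?

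We show that the shape alone is enough. For a class $\mathcal E$ of functions of the action, let

$$\Gamma_d(\mathcal E)=\max_{k\le d}\ \max_{\zeta_1,\dots,\zeta_k\in\mathcal E}\ \max_{a_1,\dots,a_k}\ \big|\det[\zeta_i(a_j)]_{i,j\le k}\big|^{1/k}.\tag{1}$$

Errors from $\mathcal E$ are amplified by at most $\Gamma_d(\mathcal E)$, up to logarithmic factors (Theorem 4.1). This holds for all features, even when the error changes in every round.

Conversely, when $\Gamma_d(\mathcal E)$ exceeds a constant, any guarantee $A_0\sqrt{dT}+A_1\varepsilon T$ at a large horizon needs $A_0A_1$ to be at least of order $\Gamma_d(\mathcal E)/\tau$ (Corollary 4.1). Here $\tau$ is the type-2 constant of the class, which is logarithmic for uniform, Hölder and RKHS balls and their intersections. The classical factor $\sqrt d$ is the case in which $\mathcal E$ contains a Hadamard matrix.

| Reference | Error class | Regret |
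|---|---|---|
| Foster and Rakhlin (2020) | bounded | $\sqrt{CdT}+\sqrt C\,\varepsilon T$ |
| Foster et al. (2020) | bounded | $d\sqrt T+\sqrt d\,\varepsilon T$ |
| Takemura et al. (2021) | bounded | $\sqrt{dT}+\sqrt d\,\varepsilon T$ |
| Theorem 3.1 | bounded | $\sqrt{dT}+\sqrt{\min(C,d)}\,\varepsilon T$ |
| Theorem 3.1 | RKHS ball | $\sqrt{dT}+\varepsilon T$ |
| Theorem 4.1 | Lipschitz on $[0,1]^{d_a}$ | $\sqrt{dT}+d^{(1/2-1/d_a)_+}\varepsilon T$ |
| Theorem 4.1 | any class $\mathcal E$ | $\sqrt{dT}+\Gamma_d(\mathcal E)\,\varepsilon T$ |

*Table 1: Regret with $C$ actions and an oblivious environment, up to logarithmic factors in $C$ and $T$.*

An error that changes every round cannot be learned, so it cannot be absorbed into the model as in EK-UCB. We instead split the functions on each action set into logarithmically many bands and run a separate regression for each band. In band $j$, passing from a least-squares error to a uniform error costs $2^{j/2}$. The part of the misspecification that reaches this band has size $2^{-j/2}\Gamma_d\,\varepsilon$, and the two powers cancel.

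## 2 Related Work

Most work on misspecification assumes only a uniform bound on the error. This includes the linear results of Table 1 and the kernel results of Bogunovic and Krause (2021) and Camilleri et al. (2021). Maran and Szepesvári (2026) sharpen such guarantees for particular kernels. We allow arbitrary features and use the structure of the error.

Several special structures have been studied. Krishnamurthy et al. (2018) allow errors that are constant across actions. Lee et al. (2021) treat linear corruptions on a fixed action set, and Liu et al. (2024) treat errors proportional to the gaps. We are not aware of an earlier result for general error classes.

The quantity (1) comes from Lovász et al. (1986), who used it to bound hereditary discrepancy from below. Matoušek et al. (2020) relate it to factorization through Hilbert space, and our use of the Cauchy–Binet formula follows this literature. A related phenomenon in Banach space theory is the characterization of weak Hilbert spaces by approximation operators of proportional rank (Johnson and Pisier, 1991).

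Our algorithm borrows four ideas:

- independent layers, from Auer (2002) and Valko et al. (2013);
- exploration rates inversely proportional to the gaps, from Abe and Long (1999);
- regression on smoothing residuals, from Speckman (1988);
- design conditions in the style of Kiefer and Wolfowitz (1960).

Our lower bound extends the idea of Lattimore et al. (2020) of letting the error cancel the overlap between nearly orthogonal features.

## 3 Warm-up: Errors in an RKHS

This section presents the algorithm and analyzes it in the case where it is efficient.

**Notations.** Functions on a finite set are identified with vectors, and $\mathbf 1_a$ is the indicator of $a$. We write $\|v\|_A^2=v^\top Av$. The symbols $\lesssim$ and $\tilde O$ hide polylogarithmic factors in $T$ and $C$.

### 3.1 Setup

In round $t\le T$, the agent sees:

- a set $\mathcal A_t$ of at most $C$ actions;
- features $\phi_t(a)\in\mathbb R^d$ of norm at most one;
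- an *error class* $\mathcal E_t\subset[-1,1]^{\mathcal A_t}$, which is convex, compact and symmetric.

It plays $a_t$ and receives $r_t=f_t(a_t)+\xi_t$, where

$$f_t(a)=\langle\theta^*,\phi_t(a)\rangle+\zeta_t(a),\qquad \zeta_t\in\varepsilon_t\mathcal E_t,\qquad \sum_{t=1}^T\varepsilon_t^2\le\varepsilon^2T .$$

We assume $\|\theta^*\|\le1$ and $|f_t|\le1$. The noises $\xi_t$ are i.i.d., centered and 1-sub-Gaussian. The agent does not know $\theta^*$, $\zeta_t$, $\varepsilon_t$ or the *level* $\varepsilon$. Regret is measured against the true best action:

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}f_t(a)-f_t(a_t)\Big).$$

The environment is *oblivious* if all $(\mathcal A_t,\phi_t,\mathcal E_t,\zeta_t)$ are fixed in advance, and *adaptive* if they may depend on earlier rounds. We put $\bar d=d$ in the first case and $\bar d=d^2$ in the second, which is harder even without errors (Jin, 2026). We assume $T>\bar d$, since our upper bounds are trivial otherwise.

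### 3.2 Algorithm: regression by bands

Let $J=\lfloor\log_2d\rfloor$ and $\Lambda=\lceil8\log_2T\rceil$. Consider a subset $\mathcal B\subset\mathcal A_t$, and let $X$ be the matrix with rows $\phi_t(a)^\top$, $a\in\mathcal B$.

A *design* consists of weights $p\ge0$ on $\mathcal B$ of total mass at most one, and symmetric matrices $0=G_0\preceq G_1\preceq\dots\preceq G_J$ indexed by $\mathcal B$. With $D=\operatorname{diag}(p)$, define

$$Q_j=(I+G_jD)^{-1},\qquad H_j=DQ_j,\qquad w_j(a)=X^\top Q_j^\top\mathbf 1_a ,$$

and set $Q_{J+1}=0$ and $w_{J+1}=0$. The vector $Q_jh$ is the residual of $h$ after a kernel ridge fit with kernel $G_j$ and weights $p$. The *bands* $Q_j-Q_{j+1}$, for $0\le j\le J$, sum to the identity.

The estimator keeps a matrix $V_j$ and a vector $b_j$ for each band. Let $W_0=V_0^{-1}$ and $W_j=V_j^{-1}+V_{j-1}^{-1}$ for $j\ge1$, and put

$$\sigma^2(a)=\sum_{j=0}^J\|w_j(a)\|_{W_j}^2,\qquad F=\sum_{j=0}^J\operatorname{Tr}(W_jX^\top H_jX).$$

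**Definition 3.1.** Let $\Gamma\ge1$. A design is *$\Gamma$-admissible* if, for all $a\in\mathcal B$, $j\le J$ and $\zeta\in\mathcal E_t$ restricted to $\mathcal B$,

- (A1) $(Q_jG_j)_{aa}\le\Lambda2^j$;
- (A2) $\|\zeta\|_{H_j}^2\le\Lambda\Gamma^22^{-j}$;
- (A3) $\sigma^2(a)\le\Lambda(F+1/T)$.

**Algorithm 1: Band estimator with sampling rate $q\le1$.** Start with $V_j=I$ and $b_j=0$. When called on a set $\mathcal B$:

1. Choose an admissible design by a fixed deterministic rule.
2. Output $\hat f=\sum_{j=0}^J(Q_j-Q_{j+1})XV_j^{-1}b_j$.
3. Select action $a$ with probability $qp(a)$, and no action with the remaining probability. If $a$ is selected, play it and add $r_tw_j(a)$ to each $b_j$.
4. In either case, add $qX^\top H_jX$ to each $V_j$.

**Algorithm 2: Layered elimination.** Let $L=\lceil\frac12\log_2(T/\bar d)\rceil$. Run $L$ copies of Algorithm 1, with rates $q_l=2^{l-L}$. In round $t$, set $\mathcal B_1=\mathcal A_t$. For $l=1,\dots,L$:

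1. Call copy $l$ on $\mathcal B_l$. If it plays an action, end the round.
2. Otherwise set $\mathcal B_{l+1}=\{a\in\mathcal B_l:\hat f(a)\ge\max_{\mathcal B_l}\hat f-2^{-l}\}$.

If no copy plays, play any action of $\mathcal B_{L+1}$.

### 3.3 Regret analysis

The first lemma converts a least-squares error into a uniform error, one band at a time.

**Lemma 3.1.** For every design, every $j<J$, and all $h$ and $a$,

$$\big((Q_j-Q_{j+1})h\big)(a)^2\le(Q_{j+1}G_{j+1})_{aa}\,\|h\|_{H_j}^2 .$$

Together with (A1) and (A2), it gives an estimation bound whose misspecification term is free of $d$.

**Lemma 3.2.** Run Algorithm 1 with $\Gamma$-admissible designs. Let $\delta_t=\max_{\mathcal B}|\hat f-f_t|$ in rounds where it is called, and $\delta_t=0$ otherwise. Then

$$\mathbb E\sum_t\delta_t^2\lesssim\bar d/q+\Gamma^2\varepsilon^2T .$$

Here $\bar d=d$ if the calls and their data are deterministic, and $\bar d=d^2$ if they depend on the past.

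**Proposition 3.1.** With $\Gamma$-admissible designs, Algorithm 2 satisfies $R_T\lesssim\sqrt{\bar dT}+\Gamma\varepsilon T$. For $\bar d=d^2$, the hidden factor does not depend on $C$.

It remains to find admissible designs. We call $\mathcal E_t$ an *RKHS ball* if $\mathcal E_t=\{K_t^{1/2}\eta:\|\eta\|\le1\}$ for a Gram matrix $K_t$ on $\mathcal A_t$ with diagonal at most one. For such classes a greedy procedure suffices.

**Theorem 3.1.** If every $\mathcal E_t$ is an RKHS ball, Algorithm 2 can be run so that

$$R_T\lesssim\sqrt{\bar dT}+\varepsilon T .$$

It stores $\tilde O(d^2)$ numbers between rounds. It takes $\tilde O(CTd^2)$ time if a column of $K_t$ costs $\tilde O(Cd)$. For $\mathcal E_t=[-1,1]^{\mathcal A_t}$, the same resources give

$$R_T\lesssim\sqrt{\bar dT}+\sqrt{\min(C,d)}\,\varepsilon T .$$

The proofs are in Appendix A.

## 4 General Error Classes

We now treat an arbitrary class, and then prove the converse. The proofs are in Appendix B.

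### 4.1 The determinant bound

For a matrix of rank $r$, the determinant bound is within a factor $O(\log 2r)$ of the factorization norm $\gamma_2$ (Matoušek et al., 2020). Thus $\Gamma_d(\mathcal E)$ measures how much an RKHS ball must be inflated to contain the restriction of $\mathcal E$ to the worst $d$ actions. Our proofs use only the definition (1), which is often easy to evaluate.

**Proposition 4.1.**

1. An RKHS ball has $\Gamma_d\le1$.
2. The cube $[-1,1]^C$ has $\Gamma_d\asymp\sqrt{\min(C,d)}$.
3. On an ordered action set, the functions whose first absolute value plus total variation is at most one have $\Gamma_d=1$.
4. Let the actions lie in $[0,1]^{d_a}$ and let $0<s\le1$. The functions with $|\zeta|\le1$ and $|\zeta(a)-\zeta(b)|\le\|a-b\|_\infty^s$ have $\Gamma_d=O(d^{(1/2-s/d_a)_+})$. This is tight if some $d$ actions are $\Omega(d^{-1/d_a})$-separated.
5. For any two classes, $\Gamma_d(\operatorname{conv}(\mathcal E\cup\mathcal E'))\le2\max\{\Gamma_d(\mathcal E),\Gamma_d(\mathcal E')\}$.

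### 4.2 Regret analysis

For a general class, we choose the kernel together with the weights. The kernel is the second moment of a distribution over errors, in equilibrium with the distribution over actions.

**Lemma 4.1.** If $\Gamma\ge\max\{1,\Gamma_d(\mathcal E_t)\}$, then a $\Gamma$-admissible design exists for every $\mathcal B\subset\mathcal A_t$ and every state of Algorithm 1.

Proposition 3.1 now gives the main upper bound.

**Theorem 4.1.** Let $\Gamma\ge1$ be a known bound on all $\Gamma_d(\mathcal E_t)$. For every $\varepsilon$ simultaneously, Algorithm 2 satisfies

$$R_T\lesssim\sqrt{dT}+\Gamma\varepsilon T$$

in oblivious environments. With $\bar d=d^2$, it satisfies $R_T\lesssim d\sqrt T+\Gamma\varepsilon T$ in adaptive environments, with no dependence on $C$.

### 4.3 Lower bound

Fix a class $\mathcal E$ on a finite set $\mathcal A$, and let $\|\cdot\|_{\mathcal E}$ be the norm on its span with unit ball $\mathcal E$. Its *type-2 constant* is the least $\tau$ such that

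$$\mathbb E\Big\|\sum_{i=1}^kg_i\zeta_i\Big\|_{\mathcal E}^2\le\tau^2k\qquad\text{for all }k\text{ and all }\zeta_1,\dots,\zeta_k\in\mathcal E,$$

where the $g_i$ are independent standard Gaussians.

An *$\mathcal E$-instance* is an oblivious environment with standard Gaussian noise, whose action sets are subsets of $\mathcal A$ and whose error classes are the restrictions of $\mathcal E$.

**Theorem 4.2.** There is a universal constant $c_0$ with the following property. Let $n\ge d$ be an integer with $\Gamma_n(\mathcal E)\ge8$, and let $T\ge c_0n^2\log(2n)$. Every algorithm has $R_T\ge\sqrt{nT}/100$ on some $\mathcal E$-instance with $d$ features and level

$$\varepsilon=\frac{c_0\,\tau\,n}{\Gamma_n(\mathcal E)\sqrt{dT}} .$$

For the cube with $C\ge n$, this is the known lower bound $\varepsilon\sqrt d\,T$, up to a factor $\sqrt{\log C}$. In general it yields a trade-off between the two terms of the regret.

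**Corollary 4.1.** There is a universal constant $c$ with the following property. Let $\Gamma_d(\mathcal E)\ge8$, $A_0\ge1$ and $T\ge cA_0^4d^2\log(2A_0d)$. Suppose that for each $\varepsilon$ some algorithm guarantees $R_T\le A_0\sqrt{dT}+A_1\varepsilon T$ on all $\mathcal E$-instances of level $\varepsilon$. Then

$$A_0A_1\ge\frac{\Gamma_d(\mathcal E)}{c\,\tau}.$$

Moreover, if $\mathcal E=\{\zeta:\|B_i\zeta\|\le1,\ i\le M\}$ for some matrices $B_i$, then $\tau^2\le4\log(2M)$.

**Discussion.** For these classes with polynomial $M$, the rate $\sqrt{dT}$ survives exactly up to the level $\varepsilon\approx\sqrt{d/T}/\Gamma_d(\mathcal E)$, ignoring logarithms. For example, Lipschitz errors on a fine grid are not amplified in one or two action dimensions. In dimension $d_a\ge3$ they are amplified by $d^{1/2-1/d_a}$.

## 5 Applications

The proofs for this section are in Appendix C.

**Kernel bandits.** Let the contexts $x_t$ be fixed in advance, and let $\phi(x,a)$ and $\theta^*$ lie in the unit ball of an RKHS. Suppose that $f_t(a)=\langle\theta^*,\phi(x_t,a)\rangle+\zeta_t(a)$, with oblivious errors and $|f_t|\le1$ as in Section 3.1.

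For $\lambda\ge1$, let $d_{\rm eff}$ be the supremum of $\operatorname{Tr}(K(K+\lambda I)^{-1})$ over Gram matrices $K$ of $T$ context-action pairs. Put $m=\lceil3d_{\rm eff}\log(e+eT)\rceil$.

**Corollary 5.1.** If $\Gamma\ge1$ bounds all $\Gamma_m(\mathcal E_t)$, then Algorithm 2, run on an incremental Nyström dictionary of fewer than $m$ points, satisfies

$$R_T\lesssim\sqrt{\lambda d_{\rm eff}T}+\Gamma\varepsilon T .$$

In the well-specified model it takes $\tilde O(CTm^2)$ time, and stores only the dictionary and $\tilde O(m^2)$ numbers between rounds.

At $\lambda=1$ this combines the worst-case rate of Valko et al. (2013) with the time complexity of EK-UCB. It thereby answers the closing question of Zenati et al. (2022). Under the capacity condition $d_{\rm eff}\le(T/\lambda)^\alpha$, their trade-off $Tm^{(\alpha-1)/(2\alpha)}$ extends from $m\le T^{\alpha/(1+\alpha)}$ to all $m\le T^\alpha$.

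**Drifting parameters.** Let $f_t(a)=\langle\theta_t,\phi_t(a)\rangle$, for a fixed sequence with $\|\theta_t\|\le1$ and $\sum_t\|\theta_{t+1}-\theta_t\|\le P_T$.

**Corollary 5.2.** If $P_T$ is known, Algorithm 2 with periodic restarts satisfies

$$R_T\lesssim\sqrt{\bar dT}+(\bar dP_T)^{1/3}T^{2/3}.$$

The two values of $\bar d$ match the lower bounds of Besbes et al. (2014) for $d$ arms and of Cheung et al. (2019) for large action sets. Here the action sets may change arbitrarily. By comparison, analyses of windowed least squares give $T^{3/4}$ (Zhao and Zhang, 2021), and Wei and Luo (2021) reach $T^{2/3}$ for linear bandits with a fixed action set.

## 6 Discussions

The factor $\sqrt d$ for uniform errors and its absence for Nyström residuals are two values of the same quantity $\Gamma_d$. Three questions remain open.

- The lower bound loses the type-2 constant, so it may be loose for classes such as convex hulls of a few functions.
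- We identify the best coefficient of $\varepsilon T$ compatible with the term $\sqrt{dT}$, but not the minimax regret for every value of $\varepsilon$.
- The designs of Lemma 4.1 come from a fixed-point theorem. We claim efficiency only for the classes of Theorem 3.1.

# Appendix

Appendices A, B and C contain the proofs of Sections 3, 4 and 5.

## A Proofs of Section 3: Errors in an RKHS

### A.1 Proof of Lemma 3.1

We first record some identities, dropping the index $j$. The eigenvalues of $GD$ are nonnegative, so $Q$ exists, and

$$I-Q=GH=QGD,\qquad H=Q^\top D=D^{1/2}(I+D^{1/2}GD^{1/2})^{-1}D^{1/2}.\tag{2}$$

In particular $0\preceq H_{j+1}\preceq H_j\preceq D$, and $QG=G-GHG$ is symmetric.

Given $h$, put $v=Qh$ and $c=Hh=Dv$. Then $h=v+Gc$, so

$$\|h\|_H^2=v^\top Dv+c^\top Gc,\qquad\text{and hence}\qquad Q^\top DQ\preceq H.\tag{3}$$

For $s=Q^\top\mathbf 1_a$, the identity $Q(I+GD)=I$ gives

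$$0\le s^\top(GDG+G)s=(QG)_{aa}\le G_{aa}.\tag{4}$$

Now let unprimed objects have index $j$, and primed objects index $j+1$. By (2),

$$(Q-Q')h=v-Q'(v+Gc)=Q'(G'Dv-Gc).$$

With $s=Q'^\top\mathbf 1_a$, the Cauchy–Schwarz inequality yields

$$\big(s^\top G'Dv-s^\top Gc\big)^2\le\big(s^\top G'DG's+s^\top Gs\big)\big(v^\top Dv+c^\top Gc\big).$$

Since $G\preceq G'$, the first factor is at most $(Q'G')_{aa}$ by (4). The second equals $\|h\|_H^2$ by (3). ∎

### A.2 Proof of Lemma 3.2

An index $t$ marks the objects of round $t$, with $V_{t,j}$ and $b_{t,j}$ taken before the update. Rounds without a call contribute zero to all sums. Define

$$\bar b_{t,j}=q\sum_{s<t}X_s^\top H_{s,j}f_s,\qquad M_{t,j}=b_{t,j}-\bar b_{t,j},$$

$$\bar\theta_{t,j}=V_{t,j}^{-1}\bar b_{t,j},\qquad h_{t,j}=X_t\bar\theta_{t,j}-f_t .$$

By (2), $\sum_ap(a)w_j(a)f(a)=X^\top H_jf$, so $M_{t,j}$ is a martingale. The bands sum to the identity, and therefore

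$$\hat f_t-f_t=\sum_{j=0}^J(Q_{t,j}-Q_{t,j+1})X_tV_{t,j}^{-1}M_{t,j}+\sum_{j=0}^J(Q_{t,j}-Q_{t,j+1})h_{t,j}.\tag{5}$$

There are $2(J+1)$ terms, so it suffices to bound each one separately.

*Step 1: Potential.* The matrix $A_{t,j}=X_t^\top H_{t,j}X_t$ has trace at most one, because $H_{t,j}\preceq D_t$. Since $x\le2\log(1+x)$ on $[0,1]$,

$$q\operatorname{Tr}(V_{t,j}^{-1}A_{t,j})\le2\big(\log\det V_{t+1,j}-\log\det V_{t,j}\big).\tag{6}$$

Moreover $\log\det V_{t,j}\le d\log(1+T)$. As $H_{t,j}$ decreases in $j$,

$$F_t\le2\sum_j\operatorname{Tr}(V_{t,j}^{-1}A_{t,j})\le2(J+1).$$

Put $c_t=\max_a\sigma_t^2(a)$. Condition (A3) now gives, on every trajectory,

$$c_t\lesssim1,\qquad\sum_tc_t\le\bar c,\quad\text{for a deterministic }\bar c\lesssim d/q.\tag{7}$$

*Step 2: Noise.* Fix $j$ and drop it from the notation. At action $a$, the $j$-th term of the first sum in (5) is $u^\top V_t^{-1}M_t$, where $u=w_{t,j}(a)-w_{t,j+1}(a)$. By the definition of the matrices $W_j$, we have $\|u\|^2_{V_t^{-1}}\le2c_t$.

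Suppose first that the calls are deterministic. Then so are all designs and all matrices $V_t$. The term is a centered sum of independent variables $Z_s$, $s<t$, where $Z_s=r_s\,u^\top V_t^{-1}w_s(a_s)$ if the estimator plays in round $s$, and $Z_s=0$ otherwise. By (3), (7) and $V_s\preceq V_t$,

$$\sum_{s<t}q\sum_bp_s(b)\big(u^\top V_t^{-1}w_s(b)\big)^2\le2c_t,\qquad |u^\top V_t^{-1}w_s(b)|\le\sqrt{2c_tc_s}\lesssim\sqrt{c_t}.$$

The rewards have bounded means and sub-Gaussian noise. Hence $\sum_s\mathbb E|Z_s|^k\le k!\,(\kappa\sqrt{c_t})^k$ for all integers $k\ge2$, with some $\kappa\lesssim1$. By Bernstein's inequality, the term is sub-exponential with scale $O(\kappa\sqrt{c_t})$. Its squared maximum over at most $C$ actions thus has expectation $\lesssim c_t$. By (7), the sum over $t$ is $\lesssim d/q$.

Suppose now that the calls depend on the past. The squared term is at most $2c_t\|M_t\|^2_{V_t^{-1}}$ for every action. By (3) and $\mathbb E[r_t^2\mid\text{past},a_t]\le2$, the increment of $M_t$ has conditional covariance at most $2qA_t$. By (6),

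$$Y_t=\|M_t\|^2_{V_t^{-1}}+4\big(d\log(1+T)-\log\det V_t\big)$$

is therefore a nonnegative supermartingale. Each $c_t$ is determined before the estimator's draw in round $t$, so $\sum_{s<t}c_sY_s+(\bar c-\sum_{s<t}c_s)Y_t$ is a supermartingale too. It follows that

$$\mathbb E\sum_tc_tY_t\le\bar c\,Y_1\lesssim d^2/q ,$$

with no dependence on $C$.

*Step 3: Bias in the bands $j<J$.* The vector $\bar\theta_{t,j}$ minimizes

$$\Phi_t(\theta)=\|\theta\|^2+q\sum_{s<t}\|X_s\theta-f_s\|^2_{H_{s,j}}=\min\Phi_t+\|\theta-\bar\theta_{t,j}\|^2_{V_{t,j}} .$$

By (A2), $\Phi_t(\theta^*)\le\beta_j:=1+q\Lambda\Gamma^22^{-j}\varepsilon^2T$. Since $V_{t,j}\succeq I\succeq qA_{t,j}$, every $\theta$ satisfies

$$\Phi_{t+1}(\theta)-\min\Phi_t\ge q\|X_t(\theta-\bar\theta_{t,j})\|^2_{H_{t,j}}+q\|X_t\theta-f_t\|^2_{H_{t,j}}\ge\frac q2\|h_{t,j}\|^2_{H_{t,j}} .$$

Minimizing over $\theta$ and summing over $t$ gives the first bound below. Evaluating $\Phi_t$ at $\theta^*$ gives the second:

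$$\sum_t\|h_{t,j}\|^2_{H_{t,j}}\le\frac{2\beta_j}q,\qquad\|\bar\theta_{t,j}-\theta^*\|^2_{V_{t,j}}\le\beta_j.\tag{8}$$

By Lemma 3.1 and (A1),

$$\sum_t\|(Q_{t,j}-Q_{t,j+1})h_{t,j}\|_\infty^2\le\Lambda2^{j+2}\beta_j/q\lesssim d/q+\Gamma^2\varepsilon^2T .$$

*Step 4: Bias in the last band.* Write

$$Q_{t,J}h_{t,J}=Q_{t,J}X_t(\bar\theta_{t,J}-\theta^*)-Q_{t,J}\zeta_t .$$

By (8), the squared uniform norm of the first part is at most $c_t\beta_J$. By (7) and $2^J>d/2$, these sum to $\lesssim d/q+\Gamma^2\varepsilon^2T$.

For the second part, $Q_{t,J}\zeta_t=\zeta_t-\sum_{j<J}(Q_{t,j}-Q_{t,j+1})\zeta_t$. Lemma 3.1, (A1) and (A2) give

$$\|Q_{t,J}\zeta_t\|_\infty\le(1+\sqrt2J\Lambda\Gamma)\,\varepsilon_t .$$

The squares sum to $\lesssim\Gamma^2\varepsilon^2T$. ∎

### A.3 Proof of Proposition 3.1

*Step 1: The layers.* Give each layer its own independent sequences of coins and reward noises. This does not change the law of the interaction.

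In an oblivious environment, the rounds that reach layer $l$ and the sets $\mathcal B_l$ depend only on the randomness of the layers before $l$. Conditionally on that randomness, the deterministic case of Lemma 3.2 applies. In an adaptive environment we use the other case. Either way, the errors $\delta_{t,l}$ of layer $l$ satisfy

$$\mathbb E\sum_t\delta_{t,l}^2\lesssim\bar d\,2^{L-l}+\Gamma^2\varepsilon^2T.\tag{9}$$

*Step 2: Gaps.* Let $\bar\delta_{t,l}=\delta_{t,l}$ if $2\delta_{t,l}>2^{-l}$, and $\bar\delta_{t,l}=0$ otherwise.

The best action of $\mathcal B_l$ survives when $\bar\delta_{t,l}=0$, and a maximizer of $\hat f$ always survives. So the best available reward drops by at most $2\bar\delta_{t,l}$ at layer $l$. Moreover, every survivor is within $2^{-l}+2\delta_{t,l}\le2^{1-l}+2\bar\delta_{t,l}$ of the best action of $\mathcal B_l$.

Hence each action of $\mathcal B_l$ has gap at most $2^{2-l}+2\sum_{i<l}\bar\delta_{t,i}$. This also holds for $l=1$, since $|f_t|\le1$. Layer $l$ plays with probability at most $2^{l-L}$, so

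$$R_T\le(4L+2)\,T2^{-L}+2\sum_{l=1}^L\mathbb E\sum_t\bar\delta_{t,l}.$$

*Step 3: Summation.* We have both

$$\sum_t\bar\delta_{t,l}\le2^{l+1}\sum_t\delta_{t,l}^2\qquad\text{and}\qquad\sum_t\bar\delta_{t,l}\le\Big(T\sum_t\delta_{t,l}^2\Big)^{1/2}.$$

Use the first bound when the first term of (9) is the larger one, and the second bound with Jensen's inequality otherwise. This gives $\mathbb E\sum_t\bar\delta_{t,l}\lesssim\bar d\,2^L+\Gamma\varepsilon T$. The claim follows from $2^L\asymp\sqrt{T/\bar d}$. ∎

### A.4 Proof of Theorem 3.1

Let $K$ be the restriction of $K_t$ to $\mathcal B$, and take $G_j=(2^j-1)K$.

*Step 1: Conditions (A1) and (A2).* These hold for all weights $p$. Condition (A1) follows from (4).

For (A2), write the restricted error as $\zeta=K^{1/2}\eta$ with $\|\eta\|\le1$. The matrix $S=K^{1/2}DK^{1/2}$ has trace at most one, so

$$\|\zeta\|^2_{H_j}=\eta^\top S\big(I+(2^j-1)S\big)^{-1}\eta\le2^{-j}.$$

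Thus (A2) holds with $\Gamma=1$.

For the cube, take $K=I$. The same computation and $H_j\preceq D$ give $\|\zeta\|^2_{H_j}\le\min(C2^{-j},1)\le\min(C,d)\,2^{-j}$.

*Step 2: Condition (A3).* Start from $p=0$. While some action $a$ violates (A3), add $\omega=1/(\Lambda2^J)$ to $p(a)$.

Mark updated objects with a prime, and let $\ell_j=(Q_jG_j)_{aa}\le2^J$. The Sherman–Morrison formula and the identity $H_j'-H_j=Q_j^\top(D'-D)Q_j'$ give

$$Q_j'=Q_j-\frac{\omega\,Q_jG_j\mathbf 1_a\mathbf 1_a^\top Q_j}{1+\omega\ell_j},\qquad X^\top(H_j'-H_j)X=\frac{\omega\,w_j(a)w_j(a)^\top}{1+\omega\ell_j}.\tag{10}$$

So $F$ increases by at least $\omega\sigma^2(a)/2$, and $F+1/T$ is multiplied by at least $1+2^{-J-1}$.

After $\Lambda2^J$ steps the mass would be one, and $F+1/T$ would be at least $2^{\Lambda/2}/T\ge T^3$. This contradicts $F\le2(J+1)$. The procedure therefore stops earlier, at an admissible design. Proposition 3.1 gives the regret bounds.

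*Step 3: Complexity.* Maintain $Q_jX$ and $Q_jXW_j$, whose initial values cost $O(Cd^2)$.

A step needs the column $Q_jG_j\mathbf 1_a$. By (10), $Q_jG_j$ equals $G_j$ minus one stored rank-one term per earlier step, so this column costs $\tilde O(Cd)$. The rank-one updates and the new values of $\sigma^2$ and $F$ also cost $\tilde O(Cd)$. There are at most $\Lambda d$ steps.

Finally, $H_j$ is supported on at most $\min(C,\Lambda d)$ actions, so Woodbury's formula updates $V_j^{-1}$ in $\tilde O(Cd^2)$ time. Only the $L(J+1)$ pairs $(V_j^{-1},b_j)$ are kept between rounds. ∎

## B Proofs of Section 4: General Error Classes

### B.1 Proof of Proposition 4.1

The determinant is linear in each $\zeta_i$, so taking a symmetric convex hull does not change $\Gamma_d$.

1. The matrix in (1) has the form $U^\top U'$, where all columns of $U$ and $U'$ have norm at most one. Its squared determinant is at most $\det(U^\top U)\det(U'^\top U')\le1$.

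2. The upper bound is Hadamard's inequality. The lower bound follows from a Hadamard matrix whose order is a power of two.

3. The class is the symmetric convex hull of the indicators of half-lines. After sorting, their matrices are staircases, with determinant $0$ or $\pm1$.

4. Order $k$ actions so that each is as far as possible from its predecessors. By a volume argument, the $i$-th action is within $2i^{-1/d_a}$ of a predecessor. Subtracting that predecessor's original column from column $i$, for every $i>1$, preserves the determinant. Hadamard's inequality then bounds it by $\prod_{i\le k}\sqrt k\,(2i^{-1/d_a})^s\le(2e\,k^{1/2-s/d_a})^k$.

   For tightness, place a Hadamard matrix scaled by $\Omega(d^{-s/d_a})$ on at least $d/2$ separated actions, and extend each row to a bounded Hölder function. The constant function gives $\Gamma_d\ge1$.

5. Apply Laplace's expansion along the rows taken from $\mathcal E$. It has at most $2^k$ terms, each a product of one minor from each class. ∎

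### B.2 Proof of Lemma 4.1

Let $\mathcal G$ be the convex hull of the matrices $\zeta\zeta^\top$, for $\zeta\in\mathcal E_t$ restricted to $\mathcal B$. This set is compact. For a probability vector $p$ and $G\in\mathcal G$, take $G_0=0$ and $G_j=4^jG/\Gamma^2$ for $1\le j\le J$.

*Step 1: A trace bound.* We claim that

$$\operatorname{Tr}(H_jG_j)\le4\cdot2^j\qquad\text{for all }p,\ G\text{ and }1\le j\le J.\tag{11}$$

Let $k=2^j\le d$ and $S=D^{1/2}G_jD^{1/2}$, and write $G=\sum_i\pi_i\zeta_i\zeta_i^\top$ as a convex combination. Let $\mathsf e_k$ be the $k$-th elementary symmetric polynomial, applied to the eigenvalues in the case of a matrix. The Cauchy–Binet formula gives

$$\mathsf e_k(S)=\frac{k^{2k}}{\Gamma^{2k}}\sum_{|\mathcal I|=|\mathcal B'|=k}\ \prod_{i\in\mathcal I}\pi_i\prod_{a\in\mathcal B'}p(a)\ \det[\zeta_i(a)]_{i\in\mathcal I,\,a\in\mathcal B'}^2\le\frac{k^{2k}}{(k!)^2}.$$

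Here we used (1), and the bound $\mathsf e_k\le1/k!$ for probability vectors.

Let $\mu_i\in[0,1]$ be the eigenvalues of $S(I+S)^{-1}$. By (2), their sum is $z=\operatorname{Tr}(H_jG_j)$. If $z\ge k$, summing over ordered tuples of distinct indices gives

$$(z-k)^k\le k!\,\mathsf e_k(\mu)\le k!\,\mathsf e_k(S)\le k^{2k}/k!\le(ek)^k .$$

Thus $z\le(1+e)k$, which proves (11).

*Step 2: Equilibrium.* Define the following continuous functions of $(p,G)$:

$$u(a)=\sum_{j=1}^J2^{-j}(Q_jG_j)_{aa}+\frac{\sigma^2(a)}{F+1/T},\qquad U=\sum_{j=1}^J\frac{2^j}{\Gamma^2}H_j .$$

Map $(p,G)$ to the Euclidean projection of $(p+u,\,G+U)$ onto the product of the simplex and $\mathcal G$. By Brouwer's theorem this map has a fixed point. The optimality conditions of the projection show that, at this point,

$$u(a)\le\sum_bp(b)u(b)\quad\text{for all }a,\qquad\zeta^\top U\zeta\le\operatorname{Tr}(UG)\quad\text{for all }\zeta\in\mathcal E_t .$$

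Now $\sum_bp(b)(Q_jG_j)_{bb}=\operatorname{Tr}(H_jG_j)$, and $\sum_bp(b)\sigma^2(b)\le F$ by (3). Also $\operatorname{Tr}(UG)=\sum_j2^{-j}\operatorname{Tr}(H_jG_j)$. By (11),

$$u(a)\le4J+1\le\Lambda,\qquad\zeta^\top U\zeta\le4J\le\Lambda .$$

All summands are nonnegative. The first bound therefore gives (A1) and (A3), and the second gives (A2) for $j\ge1$. For $j=0$, we have $\|\zeta\|_D^2\le1$. ∎

### B.3 Proof of Theorem 4.2

The plan is to hide about $n$ arms in $d$ random features and let the error cancel their overlap.

*Step 1: A subspace on which Gaussian errors are small.* Write $\Gamma=\Gamma_n(\mathcal E)$. Choose $k\le n$ actions and $\zeta_1,\dots,\zeta_k\in\mathcal E$ such that $Z=[\zeta_i(a)]_{a,i}$ has $|\det Z|=\Gamma^k$. Hadamard's inequality gives $k\ge\Gamma^2\ge64$.

Let $s_1\ge\dots\ge s_k$ be the singular values of $Z$, and let $r=\lfloor k/2\rfloor$. Every $r\times r$ minor is at most $\Gamma^r$ in absolute value. By the Cauchy–Binet formula, $s_1\cdots s_r\le\binom kr\Gamma^r\le2^k\Gamma^r$. Hence $s_{r+1}^{k-r}\ge2^{-k}\Gamma^{k-r}$, and so $s_{r+1}\ge\Gamma/4$.

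Let $\Pi$ be the orthogonal projection onto the first $r+1$ left singular vectors. Then $\operatorname{Tr}\Pi\ge k/2$ and $\|Z^{-1}\Pi\|\le4/\Gamma$. For $v\in\mathbb R^k$, the function

$$\mathcal Lv=\sum_i(Z^{-1}\Pi v)_i\,\zeta_i$$

equals $\Pi v$ on the $k$ chosen actions.

Suppose $v$ is a centered Gaussian vector with covariance at most $I$. Adding an independent centered Gaussian vector raises the covariance of $Z^{-1}\Pi v$ to $(4/\Gamma)^2I$. By Jensen's inequality,

$$\mathbb E\|\mathcal Lv\|_{\mathcal E}^2\le16\tau^2k/\Gamma^2.\tag{12}$$

*Step 2: A random instance.* Set

$$N=\lceil n/k\rceil,\qquad T_0=\lfloor T/N\rfloor,\qquad\Delta=\tfrac18\sqrt{k/T_0}.$$

Then $n\le Nk\le2n$, and $\Delta\le1$ when $c_0$ is large.

Draw $a_1^\circ,\dots,a_N^\circ$ independently and uniformly among the $k$ actions, and stack their indicators into $y\in\mathbb R^{Nk}$. Independently, draw a standard Gaussian matrix $\Omega\in\mathbb R^{Nk\times d}$, with blocks $\Omega_i\in\mathbb R^{k\times d}$. Put

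$$g=\frac{\Omega^\top y}{\sqrt N},\qquad v=\Big(I-\frac{yy^\top}N\Big)\frac{\Omega g}{\|g\|},\qquad\theta_0=\frac{\Delta\sqrt N\,g}{\|g\|^2}.$$

Given $y$, the vector $g$ is standard Gaussian and independent of $(I-yy^\top/N)\Omega$. So, given $(y,g)$, the vector $v$ is centered Gaussian with covariance at most $I$. Write $v_i\in\mathbb R^k$ for its blocks. By construction,

$$\Omega\theta_0=\Delta y+\frac{\Delta\sqrt N}{\|g\|}\,v .$$

Let $\varrho$ be the largest row norm among the matrices $\Pi\Omega_i$, and set $\theta^*=\varrho\,\theta_0$. Divide time into $N$ blocks of length $T_0$. In block $i$, offer the $k$ actions, with feature matrix $\Pi\Omega_i/\varrho$ and error $-\Delta\sqrt N\,\mathcal Lv_i/\|g\|$. The mean reward of action $a$ is then exactly $\Delta\Pi_{a,a_i^\circ}$. In any remaining rounds, features and errors are zero.

*Step 3: Validity.* We have $\mathbb E\varrho^2=O(d\log2n)$, and $\mathbb P(\|g\|^2<xd)\le\sqrt{ex}$ for $0<x<1/e$. By (12) and Markov's inequality, there is a universal constant $c_1$ such that, with probability at least $15/16$,

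$$\|g\|^2\ge\frac d{c_1},\qquad\varrho^2\le c_1d\log(2n),\qquad\frac1N\sum_i\|\mathcal Lv_i\|^2_{\mathcal E}\le\frac{c_1\tau^2k}{\Gamma^2}.$$

Since $\Delta^2=O(n/T)$, on this event

$$\|\theta^*\|^2=O\Big(\frac{n^2\log2n}T\Big),\qquad\frac1T\sum_t\varepsilon_t^2=O\Big(\frac{\tau^2n^2}{\Gamma^2dT}\Big).$$

For $c_0$ large enough, we obtain an $\mathcal E$-instance of the stated level.

*Step 4: Regret.* The features depend only on $\Omega$, and the mean rewards depend only on $y$. So $a_i^\circ$ is independent of the features and of everything seen before block $i$.

Consider the joint law $\mathbb P$ of $a_i^\circ$ and the interaction up to the end of block $i$. Let $\mathbb P_0$ be the corresponding law when the rewards of block $i$ are pure noise. The rows of $\Pi$ have norm at most one, so

$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\frac{\Delta^2}2\sum_{t\in\text{block }i}\mathbb E_0\,\Pi^2_{a_t,a_i^\circ}\le\frac{\Delta^2T_0}{2k}=\frac1{128}.$$

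By Pinsker's inequality, the total variation distance is at most $1/16$. The entries of $\Pi$ lie in $[-1,1]$, so in each round of the block

$$\mathbb E\,\Pi_{a_t,a_i^\circ}\le k^{-1/2}+\tfrac18\le\tfrac14,\qquad\text{whereas}\qquad\mathbb E\,\Pi_{a_i^\circ,a_i^\circ}\ge\tfrac12 .$$

The regret averaged over $(y,\Omega)$ is thus at least $NT_0\Delta/4$. It never exceeds $2NT_0\Delta$, so the draws that fail Step 3 contribute at most $NT_0\Delta/8$. Some valid instance therefore has

$$R_T\ge\frac{NT_0\Delta}8=\frac{\sqrt{Nk\cdot NT_0}}{64}\ge\frac{\sqrt{nT/2}}{64}\ge\frac{\sqrt{nT}}{100}.\qquad∎$$

### B.4 Proof of Corollary 4.1

Apply Theorem 4.2 with $n=\lceil(200A_0)^2d\rceil$. Then $A_0\sqrt{dT}\le\sqrt{nT}/200$, which forces $A_1\varepsilon T\ge\sqrt{nT}/200$. Substituting the value of $\varepsilon$ gives

$$A_1\ge\frac{\Gamma_n(\mathcal E)\sqrt{d/n}}{200\,c_0\tau}.$$

The first claim follows from $\Gamma_n\ge\Gamma_d$.

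For the second claim, let $Y=\sum_{j\le k}g_j\zeta_j$. Each $B_iY$ is a centered Gaussian vector with second moment at most $k$, so $\mathbb E\exp(\|B_iY\|^2/4k)\le\sqrt2$. Jensen's inequality then gives $\mathbb E\max_i\|B_iY\|^2\le4k\log(2M)$. ∎

## C Proofs of Section 5: Applications

### C.1 Proof of Corollary 5.1

We may assume $m<T$. Let $\rho^2=\lambda m/T$. We use the threshold rule of Engel et al. (2004): in round $t$, while some $\phi(x_t,a)$ is farther than $\rho$ from the span of the dictionary, add it.

*Step 1: Dictionary size.* Suppose the dictionary reached $m$ points. Their Gram determinant would exceed $\rho^{2m}$. Repeat each point $\lfloor T/m\rfloor\ge T/2m$ times, and complete the sequence arbitrarily to length $T$. By Minkowski's determinant inequality, its Gram matrix $K$ would satisfy

$$\log\det(I+K/\lambda)\ge m\log(3/2).$$

Proposition 3.1 of Zenati et al. (2022) bounds the left side by $d_{\rm eff}\log(e+eT/\lambda)$, which is at most $m/3$. This is a contradiction.

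*Step 2: Reduction.* Take as features the coordinates of $\phi(x_t,a)$ in the Gram–Schmidt basis of the current dictionary, padded with zeros to length $m$. The dictionary depends only on the contexts and action sets, so this is an oblivious environment with a fixed parameter of norm at most one.

The Nyström residual lies in $\rho\,\mathcal E_t'$, where $\mathcal E_t'$ is the RKHS ball of the residual Gram matrix divided by $\rho^2$. The total error therefore lies in

$$(\rho+\Gamma\varepsilon_t)\operatorname{conv}(\mathcal E_t'\cup\Gamma^{-1}\mathcal E_t).$$

By Proposition 4.1, this convex hull has $\Gamma_m\le2$. Theorem 4.1 gives $R_T\lesssim\sqrt{mT}+\rho T+\Gamma\varepsilon T$, which is the stated bound.

In the well-specified model, Theorem 3.1 applies directly. The features cost $O(Cm^2)$ per round, and a column of the residual Gram matrix costs $O(Cm)$. ∎

### C.2 Proof of Corollary 5.2

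Restart every $T_0$ rounds. In each window, take $\theta^*$ to be its first parameter.

The error $\langle\theta_t-\theta^*,\phi_t(\cdot)\rangle$ lies in the RKHS ball of the features' Gram matrix, scaled by the path length of the window. Applying Theorem 3.1 to each window and summing gives

$$R_T\lesssim T\sqrt{\bar d/T_0}+T_0P_T .$$

Choose $T_0=\min\{T,\lceil(\bar dT^2/P_T^2)^{1/3}\rceil\}$, where we may assume $P_T\le2T$. ∎
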